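# Modified Unscented Kalman Inversion: Asymptotically Exact Posterior Marginals for a Class of Strongly Nonlinear Random Forward Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman inversion approximates a posterior distribution by a Gaussian, and it is usually justified by showing that the posterior is nearly Gaussian. We prove that in high dimension it can return the correct marginals when the posterior is far from its Gaussian approximation. In our setting the components of the forward map are independent Gaussian random fields with isotropic increments, the noise is white and Gaussian, and the prior is Gaussian with finitely many variance levels. The numbers of parameters and observations grow proportionally. We assume that an explicit scalar fixed-point equation has no phase transition. This holds for the nowhere differentiable fractional Brownian maps at every noise level and data ratio. We modify unscented Kalman inversion by using random sigma points, a small step, a homotopy in the data, and an observation error covariance that adapts to the measured linearization error. Started at the prior, the iteration converges geometrically, in the high-dimensional limit, to the posterior mean and to every marginal of fixed dimension. The number of iterations does not depend on the dimension. The full posterior and its approximation are nevertheless asymptotically singular unless the map is linear.

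## 1. Introduction

Calibrating a simulator against noisy data calls for parameter estimates together with error bars, often with no access to derivatives. We seek $\theta^\dagger\in\mathbb R^d$ from

$$y=\mathcal G(\theta^\dagger)+\eta\in\mathbb R^{N_y},\qquad \eta\sim\mathcal N(0,\sigma^2I). \tag{1.1}$$

Under the prior $\mathcal N(0,\Lambda^{-1})$, the posterior is

$$\mu_{\rm post}(d\theta)\propto\exp\Big(-\frac{|y-\mathcal G(\theta)|^2}{2\sigma^2}-\frac12\langle\theta,\Lambda\theta\rangle\Big)d\theta. \tag{1.2}$$

Its mean and covariance are denoted by $m_{\rm post}$ and $C_{\rm post}$.

Kalman inversion produces Gaussians $\mathcal N(m_n,C_n)$ by filtering an artificial system in which the same data are observed repeatedly:

$$\theta_{n+1}=\theta_n+\omega_{n+1},\qquad y=\mathcal G(\theta_{n+1})+\nu_{n+1}, \tag{1.3}$$

with $\omega_{n+1}\sim\mathcal N(0,\Sigma_\omega)$ and $\nu_{n+1}\sim\mathcal N(0,\Sigma_\nu)$. Huang and Huang [1] proposed $\Sigma_\omega=C_n$ and $\Sigma_\nu=2\sigma^2I$ for unscented Kalman inversion (UKI). They proved exactness for linear maps, studied bijective maps under small noise, and left nonlinear over-determined problems open. In their Darcy flow experiment, with 32 parameters and 63 observations, the UKI error bars agree closely with those of Markov chain Monte Carlo.

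With only a few observations per parameter, there is no general reason for a large nonlinear problem to have a nearly Gaussian posterior. We ask whether a Kalman iteration can still give the right error bars in this regime. For a class of random forward maps we show that it can, once $\Sigma_\nu$ is adapted as well as $\Sigma_\omega$.

### 1.1. Literature Review

The UKI was developed in [2]. The scheme of [1] was extended in [3] to general step sizes and Gaussian priors, with exactness proved for linear maps. See [4] for a survey. For nonlinear maps, the ensemble Kalman update does not in general converge to the posterior [5]. The posterior error bounds known to us for unweighted Kalman methods require closeness to a linear or Gaussian problem, as in [6]. The high-dimensional bounds for Gaussian variational inference in [7] also concern nearly Gaussian posteriors, and need a sample size much larger than $d^2$.

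Linearizing by regression under the current Gaussian, and adding the linearization error to the noise, is the posterior linearization of García-Fernández, Svensson, Morelande and Särkkä [8]. A damped version appears in [9]. We borrow this idea and retain only the average variance of that error.

Gaussian random fields have been used as forward maps by Fyodorov [10], for least squares estimation, and by Bereyhi et al. [11], for Bayesian inference. Both works use the nonrigorous replica method, and our scalar equation is of the replica-symmetric type found in [11]. Montanari and Subag [12] analyze derivative-based algorithms for random Gaussian equations with no planted signal. Benning and Döring [13] obtain deterministic high-dimensional limits for gradient span methods on isotropic fields, a class that excludes preconditioning. For generalized linear models, optimal errors and their attainment by message passing are established in [14], and [15] relates Bayes estimation to smoothed optimization problems. None of these works treats Kalman inversion.

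Three ideas in our proofs come from earlier work. The adaptive basis of Appendix A combines Gaussian conditioning [16] with the bidiagonalization of Gaussian matrices [17]. The proof that no estimator does better is an area argument in the style of [18]. The passage to marginals uses random projections as in [19].

### 1.2. Our Contributions

The following statements hold for the random maps of Assumption 3.1, under the scalar condition of Assumption 3.2, as $d\to\infty$ with $N_y/d\to\alpha$.

- We give a derivative-free modification of the UKI. With a sufficiently small step and a sufficiently long homotopy, both independent of $d$, it converges geometrically from the prior. Each iteration uses $2J+1$ parallel model runs, where $J/d$ may diverge arbitrarily slowly.
- We prove that its limit has the mean and the fixed-dimensional marginals of the posterior. The noise need not be small, and the map need not be nearly linear or differentiable.
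- We prove that, for nonlinear maps, the total variation distance between the full posterior and the Kalman Gaussian tends to one.
- We verify the scalar condition for fractional Brownian maps and for two smooth families. For the latter, the Gauss–Newton covariance underestimates the posterior variance by a constant factor.

We make no claim about the unmodified UKI, about a given PDE model, or about the full matrix $C_{\rm post}$.

Section 2 defines the algorithm, Section 3 states the theorems, and Section 4 gives examples. The proofs are in the appendices.

## 2. The Algorithm

### 2.1. Gaussian Approximation

Start from $m_0=0$ and $C_0=\Lambda^{-1}$. Each iteration fits an affine model to $\mathcal G$ under $\mathcal N(m_n,C_n)$ and tests it at one further point.

**Definition 2.1 (Randomized unscented transform).** Draw fresh independent $z_0,\dots,z_J\sim\mathcal N(0,I_d)$. Set $\theta^{\pm i}=m_n\pm C_n^{1/2}z_i$ for $1\le i\le J$, and $\theta^0=m_n+C_n^{1/2}z_0$. Define

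$$
\begin{aligned}
\hat y_n&=\frac1{2J}\sum_{i=1}^J\big(\mathcal G(\theta^i)+\mathcal G(\theta^{-i})\big),\\
A_n&=\frac1{2J}\sum_{i=1}^J\big(\mathcal G(\theta^i)-\mathcal G(\theta^{-i})\big)z_i^TC_n^{-1/2},\\
\rho_n&=N_y^{-1}\big|\mathcal G(\theta^0)-\hat y_n-A_n(\theta^0-m_n)\big|^2 .
\end{aligned}
$$

The data are switched on during the first $n_0$ iterations. Draw $\zeta\sim\mathcal N(0,\sigma^2I)$ once, and put

$$\tau_n=\min(n/n_0,1),\qquad y_n=\tau_ny+\sqrt{1-\tau_n^2}\,\zeta .$$

Thus $y_n$ is an observation of $\tau_n\mathcal G(\theta^\dagger)$ with noise variance $\sigma^2$. Following [3], we treat the prior mean as an additional observation. The observation equation in (1.3) then becomes

$$\begin{bmatrix}y_n\\0\end{bmatrix}=\begin{bmatrix}\tau_n\big(\hat y_n+A_n(\theta_{n+1}-m_n)\big)\\ \theta_{n+1}\end{bmatrix}+\nu_{n+1}.$$

### 2.2. Choice of Hyperparameters

For a step $h\in(0,1)$ we take

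$$\boxed{\ \Sigma_\omega=\frac h{1-h}C_n,\qquad \Sigma_\nu=\frac1h\operatorname{diag}(w_nI,\Lambda^{-1}),\qquad w_n=\sigma^2+\tau_n^2\rho_n.\ }$$

The Kalman prediction and analysis steps combine to give

$$
\begin{aligned}
C_{n+1}^{-1}&=(1-h)C_n^{-1}+h\big(\Lambda+\tau_n^2A_n^TA_n/w_n\big),\\
m_{n+1}&=m_n+hC_{n+1}\big(\tau_nA_n^T(y_n-\tau_n\hat y_n)/w_n-\Lambda m_n\big).
\end{aligned}\tag{2.1}
$$

**Remark 2.2.** Setting $h=1/2$ and dropping $\rho_n$, the homotopy and the prior block recovers the hyperparameters of [1]. The update (2.1) uses no information about the law of $\mathcal G$. That law only determines how small $h$ and how large $n_0$ must be.

## 3. Theoretical Insights

### 3.1. The Random Setting

**Assumption 3.1.**

1. We have $d\to\infty$ and $N_y/d\to\alpha\in(0,\infty)$, with $\sigma>0$ fixed.
2. The coordinates are divided into a fixed finite number of groups, with projections $\Pi_j$ and limiting proportions $\pi_j>0$. The prior precision is $\Lambda=\sum_j\lambda_j\Pi_j$, with fixed $\lambda_j>0$.
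3. The components of $\mathcal G$ are independent, centered, jointly measurable Gaussian fields with $\mathcal G(0)=0$ and
$$\mathbb E\big(\mathcal G_a(\theta)-\mathcal G_a(\theta')\big)^2=D(|\theta-\theta'|^2/d).$$
Here $D\not\equiv0$ is a fixed function of the form
$$D(s)=\beta s+\int_{(0,\infty)}(1-e^{-ts})\,\varpi(dt), \tag{3.1}$$
with $\beta\ge0$ and a nonnegative measure $\varpi$ satisfying $\int\min(1,t)\,\varpi(dt)<\infty$.
4. The variables $\mathcal G$, $\eta$ and $\theta^\dagger\sim\mathcal N(0,\Lambda^{-1})$ are independent.

By Schoenberg's theorem [20], (3.1) covers every continuous $D$ that is admissible in all dimensions. Such a function is increasing and concave, and $D'$ is convex. The posterior (1.2) is formed with the realized map $\mathcal G$.

For $v>0$ define

$$b=D'(2v),\quad V=\sigma^2+\tfrac12D(2v),\quad \rho=\tfrac12D(2v)-vb,\quad w=\sigma^2+\rho=V-vb,$$

and

$$\gamma(v)=\frac{\alpha b}{V},\qquad S(v)=\sum_j\frac{\pi_j}{\lambda_j+\gamma(v)}.$$

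Writing $v_2=\sum_j\pi_j(\lambda_j+\gamma)^{-2}$, we have

$$S'(v)=-v_2\gamma'(v)=\kappa_1+\kappa_2,\qquad \kappa_1=\frac{\alpha v_2b^2}{V^2},\quad \kappa_2=-\frac{2\alpha v_2D''(2v)}{V}\ge0. \tag{3.2}$$

**Assumption 3.2 (No phase transition).** For every $\tau\in[0,1]$ and $t\ge0$, the function $S$ formed with $\tau^2D$ and $\lambda_j+t$ satisfies $S'(v)<1$ at each of its positive fixed points.

The ratio $S(v)/v$ tends to $\infty$ as $v\to0$, because $vb\le D(2v)/2$, and it tends to $0$ as $v\to\infty$. Hence under Assumption 3.2 the fixed point is unique and depends smoothly on $(\tau,t)$. Let $v_*$ be its value at $(\tau,t)=(1,0)$, and let $\gamma_*=\gamma(v_*)$.

### 3.2. Convergence of the Iteration

Probabilities refer to the problem and to the random draws of the algorithm. "With high probability" means with probability tending to one as $d\to\infty$, with $n$ fixed.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold and let $J/d\to\infty$. There are constants $h_0,c,L>0$ and thresholds $\bar n(h)$, determined by $\alpha,\sigma,D$ and the $\pi_j,\lambda_j$, with the following property. Fix $0<h\le h_0$ and $n\ge n_0\ge\bar n(h)$, and put $\varepsilon_n=Le^{-ch(n-n_0)}$. Then with high probability the iteration (2.1) satisfies*

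$$\Big|\frac1d|m_n-\theta^\dagger|^2-v_*\Big|\le\varepsilon_n,\qquad \Big|\frac1d\operatorname{tr}C_n-v_*\Big|\le\varepsilon_n.$$

*Proof.* See Appendix B, which builds on Appendix A. ∎

The variance that the algorithm reports therefore equals the error that it makes. The next theorem, our main result, identifies the limit with the posterior.

### 3.3. Exactness of the Marginals

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, the following hold after enlarging $L$.*

1. *We have $d^{-1}\operatorname{tr}C_{\rm post}\to v_*$ in probability, and with high probability*
$$d^{-1}|m_n-m_{\rm post}|^2\le\varepsilon_n.$$
2. *Fix $k$, and let $I$ be a deterministic set of $k$ coordinates. The marginals on $I$ satisfy*
$$\limsup_{d\to\infty}\ \mathbb E\Big[1\wedge W_2^2\big(\mu_{\rm post}^I,\ \mathcal N(m_n,C_n)^I\big)\Big]\le k\varepsilon_n ,$$
*where $W_2$ is the Wasserstein distance. Under the posterior these coordinates are asymptotically independent Gaussians, with variance $(\lambda_j+\gamma_*)^{-1}$ in group $j$.*
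3. *If $D$ is not linear, then for every sufficiently large fixed $n$ the total variation distance between $\mu_{\rm post}$ and $\mathcal N(m_n,C_n)$ tends to $1$ in probability.*

*Proof.* See Appendix C. ∎

**Remark 3.5.** The proofs show that the mean update is preconditioned descent on the misfit of a smoothed map. In the limit $d\to\infty$, this misfit becomes a deterministic function on a Hilbert space. Identity (B.2) writes it as a square plus a function of the norm. The condition $S'<1$ then gives both local strong convexity of this function and stability of the covariance recursion.

## 4. Applications

We verify Assumption 3.2 in several cases. At any fixed point, $\gamma v<1$ and $\gamma v_2<v$. By (3.2) it is therefore enough to show that $-v\gamma'\le\gamma$ there.

### 4.1. Fractional Brownian Model Problem

Let $D(s)=\sum_i\beta_is^{H_i}$ be a finite sum with $\beta_i>0$ and $0<H_i\le1$. Then

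$$v\gamma(v)=\alpha\,\frac{d\log(2\sigma^2+\tau^2D(s))}{d\log s}\Big|_{s=2v}.$$

This is nondecreasing in $v$, because the logarithm of a sum of exponentials is convex. So $-v\gamma'\le\gamma$, and **Assumption 3.2 holds for all $\alpha$, $\sigma$ and $\lambda_j$**.

For $D(s)=s^H$ with $H<1$ the map is nowhere differentiable. Here $\rho=(1-H)D(2v)/2$, so the affine fit misses the fraction $1-H$ of the output variance at every scale. If $\alpha H>1$ and the prior precisions tend to zero, then

$$v_*\to\frac12\Big(\frac{2\sigma^2}{\alpha H-1}\Big)^{1/H},\qquad \frac{\rho(v_*)}{\sigma^2}\to\frac{1-H}{\alpha H-1}.$$

The marginals are thus exact even when the linearization error exceeds the noise by an arbitrarily large factor.

### 4.2. Smooth Over-Determined Model Problems

For $\tau>0$ we have $-v\gamma'/\gamma=\gamma v/\alpha-2vD''(2v)/D'(2v)$. Every fixed point is at most $\bar v=\sum_j\pi_j/\lambda_j$. Assumption 3.2 therefore holds if

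$$-sD''(s)/D'(s)\le1-1/\alpha\qquad\text{for }0<s\le2\bar v.$$

This covers the following families, with any amplitude $a>0$:

- $D(s)=a\big((1+s/s_0)^H-1\big)$, with $s_0>0$ and $1/\alpha\le H<1$;
- $D(s)=a(1-e^{-s/s_0})$, with $\alpha>1$ and $s_0\ge2\bar v\alpha/(\alpha-1)$.

These functions are smooth at $0$, so Lemmas A.1 and A.3 also hold at $v=0$. Consider the Gauss–Newton covariance $(\Lambda+d\mathcal G^Td\mathcal G/\sigma^2)^{-1}$, which is the stationary covariance of extended Kalman inversion. At every point within $O(\sqrt d)$ of $\theta^\dagger$, its normalized trace tends to $\mathsf v(D'(0)/\sigma^2)$, where $\mathsf v$ is the strictly decreasing function of Appendix B.2. This is less than $v_*=\mathsf v(b/w)$, so its error bars are too narrow.

## 5. Conclusion

For Gaussian random forward maps with isotropic increments and no phase transition, a Kalman iteration with two adaptive covariances recovers the posterior mean and fixed-dimensional marginals in the high-dimensional limit. It does so although its output is asymptotically singular to the posterior whenever the map is nonlinear. Finite-dimensional error rates, non-Gaussian fields, and the behavior when Assumption 3.2 fails remain open.

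## Appendix A. The High-Dimensional Limit

Constants $L$ may change from line to line and never depend on $d$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

### A.1. Tensor Representation

Put $x=(\theta-\theta^\dagger)/\sqrt d$. For $v,v'\ge0$ write $\ell=|x|^2+v$, $\ell'=|x'|^2+v'$ and $q=\langle x,x'\rangle$. Define

$$
\begin{aligned}
K&=\tfrac12\big[D(\ell)+D(\ell')-D(|x-x'|^2+v+v')\big]\\
&=\beta q+\tfrac12\int\big[(1-e^{-t\ell})(1-e^{-t\ell'})+e^{-t(\ell+\ell')}(e^{2tq}-1)\big]\varpi(dt).
\end{aligned}\tag{A.1}
$$

Expand $e^{2tq}$ in powers of $q$, and expand the functions of $t$ in an orthonormal basis of $L^2(\varpi)$. This gives $K=\sum_s\chi_s(\ell)\chi_s(\ell')q^{p_s}$, with integers $p_s\ge0$ and functions $\chi_s$ smooth on $(0,\infty)$. Hence $K$ is the Gram kernel of

$$\varphi(x,v)=\bigoplus_s\chi_s(\ell)\,x^{\otimes p_s}.$$

Let $W=(W_s)$ consist of independent standard Gaussian tensors in $\mathbb R^{N_y}\otimes(\mathbb R^d)^{\otimes p_s}$, and set $\mathcal F_d=N_y^{-1/2}W\varphi$. Since the increments of $\mathcal G$ are stationary, we may take

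$$\mathcal G(\theta)-\mathcal G(\theta^\dagger)=\sqrt{N_y}\,\mathcal F_d(x,0),$$

with $W$ independent of $\theta^\dagger,\eta,\zeta$ and all the $z_i$. The iteration depends on $\mathcal G$ only through these differences.

Write $x_n^d=(m_n-\theta^\dagger)/\sqrt d$ and $v_n^d=d^{-1}\operatorname{tr}C_n$, and let $\partial$ denote the derivative in $x$. Call a set $\{|x|\le R,\ R^{-1}\le v\le R\}$ *regular*. On regular sets the derivatives of $K$, and hence of $\varphi$, are bounded independently of $d$.

**Lemma A.1.** *With high probability, $\mathcal F_d$ and its derivatives of order at most two are bounded by a constant on a given regular set.*

*Proof.* Consider $\langle g,W\,d^2\varphi(x,v)[u,u']\rangle$, with $g,u,u'$ in unit balls. This Gaussian process is indexed by a bounded subset of $\mathbb R^{O(d)}$. Its variance is bounded, and its canonical metric is at most $L$ times the Euclidean one. By the Sudakov–Fernique and Borell–TIS inequalities [21], its supremum is at most $L\sqrt d$ with high probability. Lower derivatives are treated in the same way. ∎

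### A.2. The Sigma Points

**Lemma A.2.** *Fix $n$. Suppose that $|x_n^d|\le R$ and $R^{-1}I\preceq C_n\preceq RI$ with high probability. Put $(x,v)=(x_n^d,v_n^d)$ and $\xi_i=C_n^{1/2}z_i/\sqrt d$. Then, in Euclidean and operator norm,*

$$\frac{\hat y_n-\mathcal G(\theta^\dagger)}{\sqrt{N_y}}=\mathcal F_d(x,v)+o(1),\qquad \sqrt{\frac d{N_y}}\,A_n=\partial\mathcal F_d(x,v)+o(1).$$

*Moreover, for a standard Gaussian vector $Z$ independent of $\eta,\xi_0,x,C_n,\mathcal F_d(x,v)$ and $\partial\mathcal F_d(x,v)$,*

$$\mathcal F_d(x+\xi_0,0)=\mathcal F_d(x,v)+\partial\mathcal F_d(x,v)\xi_0+\sqrt{\rho(v)/N_y}\,Z+o(1). \tag{A.2}$$

*In particular $\rho_n=\rho(v)+o(1)$.*

*Proof.* We first work with $\varphi$, conditionally on $(x,C_n)$. Let

$$\mathsf r(\xi)=\varphi(x+\xi,0)-\varphi(x,v)-\partial\varphi(x,v)\xi .$$

With $a=|\xi|^2$, $a'=|\xi'|^2$ and $q=\langle\xi,\xi'\rangle$, formula (A.1) gives

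$$
\begin{aligned}
\langle\mathsf r(\xi),\mathsf r(\xi')\rangle={}&\tfrac12\big[D(a+v)+D(a'+v)-D(a+a'-2q)-D(2v)\big]\\
&-q\big[D'(a+v)+D'(a'+v)-D'(2v)\big].
\end{aligned}
$$

This function of $(a,a',q)$ grows at most linearly. At $(v,v,0)$ it vanishes together with its gradient. Its odd part in $q$ also has vanishing Hessian there.

For independent $\xi,\xi'\sim\mathcal N(0,C_n/d)$, every $L^p$ norm of $(a-v,a'-v,q)$ is $O(d^{-1/2})$. Writing $\mathsf r^o(\xi)=(\mathsf r(\xi)-\mathsf r(-\xi))/2$, we obtain

$$\mathbb E\langle\mathsf r(\xi),\mathsf r(\xi')\rangle^2\le Ld^{-2},\qquad \mathbb E\langle\mathsf r^o(\xi),\mathsf r^o(\xi')\rangle^2\le Ld^{-3}. \tag{A.3}$$

Taking $\xi'=\xi$ instead gives $|\mathsf r(\xi)|^2\le L(1+a)$ and $|\mathsf r(\xi)|^2=\rho(v)+o(1)$.

The first two left-hand sides in the lemma equal $N_y^{-1/2}W\hat\varphi$ and $N_y^{-1/2}W\hat B$, where

$$\hat\varphi=\varphi(x,v)+\frac1{2J}\sum_{i=1}^J\big(\mathsf r(\xi_i)+\mathsf r(-\xi_i)\big),$$

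$$\hat B=\partial\varphi\,C_n^{1/2}\Big(\frac1J\sum_{i=1}^Jz_iz_i^T\Big)C_n^{-1/2}+\frac{\sqrt d}J\sum_{i=1}^J\mathsf r^o(\xi_i)z_i^TC_n^{-1/2}.$$

By (A.3), $\mathbb E|\hat\varphi-\varphi|^2\le L(1/J+1/d)$. The first term of $\hat B$ is $\partial\varphi+o(1)$, since $J/d\to\infty$.

For the second term, bound the norm of the Gram matrix of the $\mathsf r^o(\xi_i)$ by its largest diagonal entry plus the Frobenius norm of its off-diagonal part. The result is $O(1+d^{-1}\log J+Jd^{-3/2})$. Also $\|[z_1,\dots,z_J]\|^2=O(J)$. So the second term has squared norm $O((d+\log J)/J+d^{-1/2})=o(1)$.

It remains to apply $W$, on which $(x,C_n)$ depends. Each iteration uses $W$ only through its values on $d+2$ vectors: $\hat\varphi$, the columns of $\hat B$, and finally $\varphi(x+\xi_0,0)$. Insert $\varphi(x,v)$ and the columns of $\partial\varphi(x,v)$ before the last of these. Up to iteration $n$ we have listed $O(d)$ vectors. Each is determined by earlier values of $W$ and by variables independent of $W$.

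After Gram–Schmidt orthogonalization, the images of these vectors under $W$ are independent standard Gaussian vectors. So $W$ has norm $O(\sqrt d)$ on their span, and the first two claims follow.

Let $P$ project onto the span of all listed vectors except the last. Given $(x,C_n)$, it is independent of $\xi_0$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt product and (A.3) give

$$\mathbb E|P\mathsf r(\xi_0)|^2\le L\sqrt d\,\big(\mathbb E\langle\mathsf r(\xi),\mathsf r(\xi')\rangle^2\big)^{1/2}\le Ld^{-1/2}.$$

Thus $WP\mathsf r(\xi_0)=o(\sqrt d)$. Given $\xi_0$ and the earlier values, $W(I-P)\mathsf r(\xi_0)$ is a centered Gaussian vector with covariance $(\rho(v)+o(1))I$. This proves (A.2). ∎

### A.3. The Covariance

For a positive semidefinite matrix $\Gamma$ with eigenvalues $\mu_i$, consider

$$v=\sum_j\frac{\pi_j}{\lambda_j+g},\qquad g=\alpha\sum_i\frac{\mu_i}{1+v\mu_i}. \tag{A.4}$$

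There is exactly one solution with $v>0$. Indeed, with $g$ given by the second equation, $\sum_j\pi_j/(\lambda_jv+vg)$ decreases strictly from $\infty$ to $0$.

**Lemma A.3.** *Fix $n$. Let $(x_k,v_k)_{k<n}$ range over a regular set and let $\omega_k\in[0,R]$. Let $g$ solve (A.4) for $\Gamma_{kl}=\sqrt{\omega_k\omega_l}\,D'(|x_k-x_l|^2+v_k+v_l)$. Then, uniformly in these choices,*

$$\frac1d\operatorname{tr}\Pi_j\Big(\Lambda+\frac{N_y}d\sum_{k<n}\omega_k\,\partial\mathcal F_d(x_k,v_k)^T\partial\mathcal F_d(x_k,v_k)\Big)^{-1}=\frac{\pi_j}{\lambda_j+g}+o(1).$$

*Proof.* First fix the points and weights. If $u$ is orthogonal to all the $x_k$, then (A.1) gives

$$\langle\partial\varphi(x_k,v_k)u,\partial\varphi(x_l,v_l)u'\rangle=D'(|x_k-x_l|^2+v_k+v_l)\langle u,u'\rangle .$$

Up to a perturbation of bounded rank, the matrix being inverted is therefore distributed as $\Lambda+d^{-1}\sum_i\mu_iX_i^TX_i$. Here the $X_i$ are independent standard Gaussian $N_y\times d$ matrices. The perturbation changes the normalized trace by $O(1/d)$.

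The generalized Marchenko–Pastur theorem [22] states that

$$d^{-1}\operatorname{tr}\Pi_j\Big(\Lambda+d^{-1}\sum_i\mu_iX_i^TX_i\Big)^{-1}\to\frac{\pi_j}{\lambda_j+g},$$

with $g$ as in (A.4). The expectations are equicontinuous in $(\mu_i)$, so they converge uniformly on bounded sets.

This trace is $(L/d)$-Lipschitz in the entries of the $X_i$. A deviation of size $\epsilon$ therefore has probability at most $2e^{-\epsilon^2d^2/L}$. A net of fixed mesh for the points and weights has $e^{O(d)}$ elements. A union bound and Lemma A.1 complete the proof. ∎

### A.4. The Limiting Forward Map

We build orthonormal vectors $e_1,e_2,\dots\in\mathbb R^d$ and $f_1,f_2,\dots\in\mathbb R^{N_y}$. Begin with the normalized vectors $\Pi_jx_0^d$. Regard $\eta/\sigma$ and $\zeta/\sigma$ as two more tensors with $p_s=0$.

A *slot* is a tensor with all arguments but one filled by basis vectors that already exist. To *process* a slot, contract the tensor with these vectors and project the result orthogonally to the existing basis. In $\mathbb R^{N_y}$, normalize the projection to get one new basis vector. In $\mathbb R^d$, normalize its component in each group to get one new basis vector per group. Fix an order, independent of $d$, in which every slot is eventually processed once. Each statement below involves finitely many steps.

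Each projected vector is conditionally a standard Gaussian on the orthogonal complement of the existing basis. To see this, compare its slot with an earlier slot of the same tensor. If the open positions agree, then some filled arguments are orthogonal. If they differ, the earlier slot has an existing basis vector in the position now open. In both cases the new linear functionals of the tensor are orthogonal to those already revealed.

Now consider a tensor entry in these bases. Call it *marked* if one of its arguments was created by the slot obtained by opening that argument. At most one argument can have this property, since it must be younger than all the others. A marked entry is the length of a Gaussian vector. Divided by $\sqrt{N_y}$, it tends to $1$ if that argument is some $f_i$, and to $\sqrt{\pi_j/\alpha}$ if it lies in group $j$.

An unmarked entry is $O(1)$. Indeed, consider the step that creates its youngest argument. If a slot containing the entry was processed earlier, the entry is zero. Otherwise it is orthogonal to everything revealed up to that step, and so it is standard normal.

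Let $\mathsf X=\bigoplus_j\mathsf X_j$ and $\mathsf Y$ be the Hilbert spaces with formal orthonormal bases $(e_i)$ and $(f_i)$. Write $u^d\rightsquigarrow u$ if each coordinate of $u^d$ converges in probability to that of $u$, and $|u^d|\to|u|$ in probability. This convergence respects linear combinations, inner products and the $\Pi_j$. It is also preserved under approximation in norm.

Let $\mathsf V_s$ send the filled arguments of a slot of $W_s$ with open $\mathbb R^{N_y}$ position to the vector it creates. Let $\mathsf U_{s,i}$ send the filled arguments of a slot with open $i$-th $\mathbb R^d$ position to $\sum_j\sqrt{\pi_j}\,e^{(j)}$, where the $e^{(j)}$ are the vectors it creates. These maps extend to isometries with mutually orthogonal ranges. Define

$$Y(x,v)=\sum_s\chi_s(\ell)\mathsf V_sx^{\otimes p_s},\qquad U(x,v)g=\sum_s\chi_s(\ell)\sum_{i=1}^{p_s}\mathsf U_{s,i}\big(g\otimes x^{\otimes(p_s-1)}\big),$$

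$$\mathcal F(x,v)=Y(x,v)+\alpha^{-1/2}U(x,v)^*x .$$

Let $x_0$ be the limit of $x_0^d$, and let $\eta_\tau$ be the limit of $(\tau\eta+\sqrt{1-\tau^2}\,\zeta)/\sqrt{N_y}$. Orthogonality of the ranges, together with $\partial_qK=D'(\ell+\ell'-2q)$, gives

$$
\begin{gathered}
\langle Y(x,v),Y(x',v')\rangle=K,\qquad |\eta_\tau|=\sigma,\qquad \eta_\tau\perp Y(x,v),\\
U(x,v)^*\Pi_jU(x',v')=\pi_jD'(|x-x'|^2+v+v')\,I,\\
U(x,v)^*\Pi_jx_0=0,\qquad|\Pi_jx_0|^2=\pi_j/\lambda_j .
\end{gathered}\tag{A.5}
$$

In particular $Y$, $U$ and $\mathcal F$ are smooth, with bounded derivatives on regular sets.

**Lemma A.4.** *Let $x^d\rightsquigarrow x$, $u^d\rightsquigarrow u$, $g^d\rightsquigarrow g$ and $v^d\to v>0$. These variables may depend on $W$. Then*

$$\mathcal F_d(x^d,v^d)\rightsquigarrow\mathcal F(x,v),\qquad \partial\mathcal F_d\,u^d\rightsquigarrow\partial\mathcal F\,u,\qquad \partial\mathcal F_d^Tg^d\rightsquigarrow\partial\mathcal F^*g.$$

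*Proof.* By Lemma A.1 we may assume that $v^d=v$ and that $x^d,u^d,g^d$ are fixed finite combinations of basis vectors.

Truncate all series at $s\le\bar s$. The three expressions are then finite combinations of slot contractions and of tensor entries times $x^d$. Each contraction lies in the span of a fixed finite set of basis vectors. Only marked entries survive in the limit, and they give the truncation of $\mathcal F$.

For large $\bar s$, the tensors with $s>\bar s$ are independent of the basis vectors in use. Let $\varphi'$ be the corresponding tail of $\varphi$. The tail contributions to the three expressions have mean squares at most

$$|\varphi'|^2,\qquad \|\partial\varphi'\|^2|u|^2,\qquad (d/N_y)\|\partial\varphi'\|^2|g|^2 .$$

By rotation invariance, $|\partial\varphi'u|^2$ is a combination of $|u|^2$ and $\langle x,u\rangle^2$ with coefficients independent of $d$. Hence these bounds tend to zero as $\bar s\to\infty$, uniformly in $d$. The tails of the orthogonal series $Y$, $U$ and of their derivatives vanish for the same reason. ∎

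Put $w_\tau(v)=\sigma^2+\tau^2\rho(v)$ and

$$F_\tau(x,v)=\frac{\alpha}{2w_\tau(v)}|\eta_\tau-\tau\mathcal F(x,v)|^2+\frac12\langle x-x_0,\Lambda(x-x_0)\rangle.$$

Starting from $x_0$, define a deterministic recursion by

$$
\begin{gathered}
\omega_{nk}=\frac{h(1-h)^{n-1-k}\tau_k^2}{w_{\tau_k}(v_k)},\qquad P_n=\Lambda+\alpha\sum_{k<n}\omega_{nk}\,\partial\mathcal F(x_k,v_k)^*\partial\mathcal F(x_k,v_k),\\
x_{n+1}=x_n-hP_{n+1}^{-1}\nabla_xF_{\tau_n}(x_n,v_n).
\end{gathered}\tag{A.6}
$$

Here $(v_n,g_n)$ solves (A.4) for the matrix $\Gamma_n$ formed as in Lemma A.3 with the weights $\omega_{nk}$.

**Proposition A.5.** *For each fixed $n$, we have $x_n^d\rightsquigarrow x_n$ and $d^{-1}\operatorname{tr}\Pi_jC_n\to\pi_j/(\lambda_j+g_n)$. In particular $v_n^d\to v_n$.*

*Proof.* We use induction, adding the claim that $\Lambda\preceq C_n^{-1}\preceq L_nI$ with high probability. The case $n=0$ is clear.

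Suppose the claims hold through step $n$. By Lemma A.2, the matrix $C_{n+1}^{-1}$ and the vector $x_{n+1}^d$ obey the finite-dimensional version of (A.6), up to $o(1)$ in norm. Lemma A.1 bounds $C_{n+1}^{-1}$, and Lemma A.3 gives the traces.

By Lemma A.4, $u^d\rightsquigarrow u$ implies $C_{n+1}^{-1}u^d\rightsquigarrow P_{n+1}u$. The same then holds for polynomials in these operators. It holds for their inverses by uniform polynomial approximation on a compact subinterval of $(0,\infty)$. Applying Lemma A.4 to the gradient now gives $x_{n+1}^d\rightsquigarrow x_{n+1}$. ∎

## Appendix B. Proof of Theorem 3.3

Let $v_*(\tau)$ and $\gamma_*(\tau)$ denote the fixed-point values for $\tau^2D$.

### B.1. The Stationary Point

**Lemma B.1.** *The function $F_\tau(\cdot,v_*(\tau))$ has a critical point $x_*(\tau)$, continuous in $\tau\in[0,1]$, with $x_*(0)=x_0$ and*

$$|\Pi_jx_*(\tau)|^2=\frac{\pi_j}{\lambda_j+\gamma_*(\tau)}.$$

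*The Hessian at this point is positive definite, uniformly in $\tau$. At $\tau=1$ we also have $|\eta_1-\mathcal F(x_*,v_*)|^2=w^2/V$.*

*Proof.* Fix $\tau$ and $v=v_*(\tau)$. Absorb $\tau$ into $Y$ and $U$, and $\tau^2$ into $D$. Put

$$\psi(x)=\eta_\tau-Y(x),\qquad Q=(\Lambda+\gamma I)^{-1},\qquad T(x)=Q\Big(\Lambda x_0+\frac{\sqrt\alpha}VU(x)\psi(x)\Big).$$

By (A.5), $|\psi(x)|^2=\sigma^2+D(|x|^2+v)-D(2v)/2$ and

$$|\Pi_jT(x)|^2=\pi_j\,\frac{\lambda_j+\gamma|\psi(x)|^2/V}{(\lambda_j+\gamma)^2}. \tag{B.1}$$

*Step 1: a fixed point of $T$.* On the sphere $|x|^2=v$ we have $|\psi|^2=V$. Since $S(v)=v$, the map $T$ preserves this sphere. For two points on it, let $s=|x-x'|^2$. Then (A.5) gives

$$|T(x)-T(x')|^2=\frac{2\alpha v_2}{V^2}\Big[V\big(b-D'(2v+s)\big)+\tfrac12D'(2v+s)\big(D(2v+s)-D(2v)\big)\Big].$$

By convexity of $D'$ and concavity of $D$, this is at most $(\kappa_1+\kappa_2)s$.

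By Assumption 3.2 and compactness, $\kappa_1+\kappa_2$ is bounded away from $1$ uniformly in $\tau$. So $T$ has a unique fixed point $x_*$ on the sphere, and it depends continuously on $\tau$. Its group norms follow from (B.1). At $\tau=0$ we have $T\equiv x_0$.

*Step 2: completing the square.* Let $z=x-T(x)$. Since $U^*T=\sqrt\alpha\,vb\,\psi/V$, the residual is

$$\psi-\alpha^{-1/2}U^*x=\frac wV\psi-\alpha^{-1/2}U^*z.$$

This gives the last claim of the lemma. It also gives

$$2F=\frac{\alpha w}{V^2}|\psi|^2-2\langle Q^{-1}T-\Lambda x_0,z\rangle+\frac{|U^*z|^2}w+\langle x-x_0,\Lambda(x-x_0)\rangle .$$

We now use three facts:

- $-2\langle Q^{-1}T,z\rangle=\langle z,Q^{-1}z\rangle+\langle T,Q^{-1}T\rangle-\langle x,Q^{-1}x\rangle$;
- $\langle\Lambda x_0,T\rangle$ is constant, by (A.5);
- $\langle T,Q^{-1}T\rangle=\alpha vb|\psi|^2/V^2+\text{const}$, by (B.1).

With $w+vb=V$ and $B(x)=Q^{-1}+UU^*/w$, they yield

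$$2F(x)=\langle z,B(x)z\rangle+\frac\alpha V\big[D(|x|^2+v)-b|x|^2\big]+\text{const}. \tag{B.2}$$

Both terms have zero gradient at $x_*$.

*Step 3: the Hessian.* For $u\in\mathsf X$ put $u'=u-dT(x_*)u$. By (B.2),

$$\langle u,\nabla^2F(x_*)u\rangle=\langle u',Bu'\rangle-\frac{\kappa_2}{v_2}\langle x_*,u\rangle^2 .$$

Summing (B.1) over $j$ and differentiating gives $\langle x_*,dT\,u\rangle=\kappa_1\langle x_*,u\rangle$. Hence $\langle x_*,u'\rangle=(1-\kappa_1)\langle x_*,u\rangle$.

The Woodbury formula gives $B^{-1}=Q-QUU^*Q/V$. Since $\langle x_*,Qx_*\rangle=v_2$ and $U^*Qx_*=\sqrt\alpha\,v_2b\,\psi/V$, we find

$$\langle x_*,B^{-1}x_*\rangle=v_2(1-\kappa_1).$$

The Cauchy–Schwarz inequality therefore yields

$$\langle u,\nabla^2F(x_*)u\rangle\ge\Big(1-\frac{\kappa_2}{1-\kappa_1}\Big)\langle u',Bu'\rangle .$$

Finally, take the mixed derivative of $\alpha v_2V^{-2}D'(|x-x'|^2+2v)\langle\psi(x),\psi(x')\rangle$ at $x=x'=x_*$. This gives $|dT\,u|^2=(\kappa_1+\kappa_2)|u|^2$. Thus $|u'|\ge(1-\sqrt{\kappa_1+\kappa_2})|u|$. Together with $B\succeq\Lambda$, this proves the lemma. ∎

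### B.2. Following the Stationary Point

Let $\mathsf v(c)$ solve (A.4) when $\Gamma$ is the scalar $c\ge0$. It is smooth and strictly decreasing. With $\tau$ absorbed as above, let $c_*=(b/w)(v_*)$. Then $1+v_*c_*=V/w$, so $\mathsf v(c_*)=v_*$. Differentiation gives

$$\mathsf v'(c_*)=-\frac{\alpha v_2w^2}{V^2(1-\kappa_1)},\qquad (b/w)'(v_*)=\frac{2D''(2v_*)V}{w^2}.$$

Consequently

$$\frac d{dc}(b/w)(\mathsf v(c))\Big|_{c=c_*}=\frac{\kappa_2}{1-\kappa_1}\in[0,1). \tag{B.3}$$

The traces $c_n=\operatorname{tr}\Gamma_n$ satisfy $c_{n+1}=(1-h)c_n+h(b/w)(v_n)$, where $b/w$ is formed with $\tau_n$. Evaluate all starred quantities at $\tau_n$ and define

$$a_n=|c_n-c_*|,\qquad e_n^2=F_{\tau_n}(x_n,v_*)-F_{\tau_n}(x_*,v_*),$$

$$\Delta_n^2=\sum_{k<n}h(1-h)^{n-1-k}\big(|x_k-x_*|^2+|v_k-v_*|^2\big).$$

By Lemma B.1 and the bounds on third derivatives, $F_\tau(\cdot,v_*)$ is uniformly strongly convex on a ball of fixed radius about $x_*(\tau)$. Assume inductively that, for $k\le n$, the point $x_k$ lies in its ball and $a_k,e_k,\Delta_k$ are small. Assume also that the $(x_k,v_k)$ with $k<n$ lie in a fixed regular set. The constants below do not depend on $h$, $n$ or $n_0$.

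*The variance.* The eigenvalues $\mu_i$ of $\Gamma_n$ satisfy

$$0\le\sum_i\frac{v\mu_i}{1+v\mu_i}-\frac{vc_n}{1+vc_n}\le v^2\Big(c_n^2-\sum_i\mu_i^2\Big).$$

Moreover,

$$c_n^2-\sum_i\mu_i^2=\sum_{k,l<n}\omega_{nk}\omega_{nl}\big[D'(2v_k)D'(2v_l)-D'(|x_k-x_l|^2+v_k+v_l)^2\big],$$

where $D$ is the original function. The bracket is at most $L(|x_k-x_l|^2+|v_k-v_l|^2)$, so the sum is at most $L\Delta_n^2$.

Both $v_n$ and $\mathsf v(c_n)$ lie in a fixed compact subset of $(0,\infty)$. On that set, the decreasing function that defines $\mathsf v(c_n)$ has derivative bounded away from zero. Therefore

$$|v_n-\mathsf v(c_n)|\le L\Delta_n^2,\qquad |v_n-v_*|\le L(a_n+\Delta_n^2). \tag{B.4}$$

In particular $(x_n,v_n)$ stays in the regular set, and $\Lambda\preceq P_{n+1}\preceq LI$.

*One step.* Let $a_+,e_+,\Delta_+$ be the errors at step $n+1$, still measured at $\tau_n$. For some $\varkappa\in(0,1)$ and all sufficiently small $h$,

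$$
\begin{aligned}
a_+^2&\le(1-\varkappa h)a_n^2+Lh\Delta_n^4,\\
e_+^2&\le(1-\varkappa h)e_n^2+Lh(a_n^2+\Delta_n^4),\\
\Delta_+^2&\le(1-h)\Delta_n^2+Lh(e_n^2+a_n^2+\Delta_n^4).
\end{aligned}
$$

The first inequality follows from (B.3) and (B.4).

For the second, let $G=\nabla_xF_{\tau_n}(x_n,v_*)$. The gradient in (A.6) differs from $G$ by at most $L|v_n-v_*|$. Taylor's formula and the bounds on $P_{n+1}$ give

$$e_+^2\le e_n^2-h|G|^2/L+Lh|v_n-v_*|^2 .$$

Strong convexity gives $|G|^2\ge e_n^2/L$, and (B.4) completes the estimate.

The third inequality follows from the definition of $\Delta$, from (B.4), and from $|x_n-x_*|^2\le Le_n^2$.

*Closing the induction.* Set $\mathcal E_n=\Delta_n^2+Me_n^2+M^2a_n^2$, with $M=\max(1,4L/\varkappa)$. By uniform continuity, replacing $\tau_n$ by $\tau_{n+1}$ changes this quantity by at most some $\delta(n_0)$, where $\delta(n_0)\to0$ as $n_0\to\infty$. There is no change for $n\ge n_0$. So there is a constant $\epsilon_0>0$ such that $\mathcal E_n\le\epsilon_0$ implies

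$$\mathcal E_{n+1}\le(1-\varkappa h/2)\,\mathcal E_n+\delta(n_0)\mathbf 1_{n<n_0}.$$

We have $\mathcal E_0=0$. Choose $n_0$ so large that $\delta(n_0)\le\varkappa h\epsilon_0/2$. Then the bound $\mathcal E_n\le\epsilon_0$ persists. Also $|x_{n+1}-x_*(\tau_n)|\le L\sqrt{\epsilon_0}$. Hence $x_{n+1}$ lies in its ball when $\epsilon_0$ is small and $n_0$ is large, and the induction closes.

For $n\ge n_0$ we conclude, using the first equation of (A.4) for $g_n$, that

$$|x_n-x_*|+|v_n-v_*|+|g_n-\gamma_*|\le Le^{-ch(n-n_0)}. \tag{B.5}$$

Since $|x_*|^2=v_*$, Proposition A.5 proves Theorem 3.3. ∎

## Appendix C. Proof of Theorem 3.4

### C.1. The Posterior Mean

Consider the problem with prior precision $\Lambda+tI$ and only the first $k$ observations. Let $\mathsf h(k,t)$ be the conditional differential entropy of $\theta^\dagger$ given these observations and $\mathcal G$. Let $\mathsf m(k,t)$ be the minimum mean square error divided by $d$. Let $v_*(t)$ now denote the fixed point for $\tau=1$ and this prior.

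Theorem 3.3 applies for each $t\ge0$. Projecting $m_n$ onto a ball of radius $R\sqrt d$, with $R$ large, leaves it unchanged with high probability and makes its normalized squared error uniformly integrable. Therefore

$$\limsup_{d\to\infty}\mathsf m(N_y,t)\le v_*(t). \tag{C.1}$$

We prove the matching lower bound from two entropy relations.

First, observing $\sqrt{t'-t}\,\theta^\dagger$ in independent standard Gaussian noise raises the prior precision from $\Lambda+tI$ to $\Lambda+t'I$. It also shifts the prior mean, which is immaterial because the increments of $\mathcal G$ are stationary. So $\mathsf m$ is nonincreasing in $t$. The I-MMSE formula [23] states that the derivative of mutual information in signal-to-noise ratio is half the minimum mean square error. It gives

$$\mathsf h(k,t)-\mathsf h(k,t')=\frac d2\int_t^{t'}\mathsf m(k,s)\,ds. \tag{C.2}$$

Second, let $\theta^1,\theta^2$ be independent draws from the posterior based on $k$ observations. They are independent of $\mathcal G_{k+1}$. The expected posterior variance of $\mathcal G_{k+1}(\theta)$ is therefore

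$$\tfrac12\mathbb ED(|\theta^1-\theta^2|^2/d)\le\tfrac12D(2\mathsf m(k,t)).$$

Since Gaussians maximize entropy at a given variance,

$$\mathsf h(k,t)-\mathsf h(k+1,t)\le\mathcal I(\mathsf m(k,t)),\qquad \mathcal I(v)=\tfrac12\log\big(V(v)/\sigma^2\big). \tag{C.3}$$

The function $\mathcal I$ is concave, and $2\alpha\mathcal I'=\gamma$. Put $\chi=\mathcal I(v_*)-v_*\mathcal I'(v_*)$ and $\delta=2\mathcal I'(v_*)/d$, where $v_*=v_*(0)$. Bounding $\mathcal I$ by its tangent at $v_*$ and using (C.2), we get

$$\mathsf h(k+1,t)\ge\mathsf h(k,t+\delta)-\chi-\mathcal I'(v_*)\big[\mathsf m(k,t)-\mathsf m(k,t+\delta)\big].$$

Iterate from $N_y$ observations down to none, and average over the initial $t\in[0,\epsilon]$. Each bracket has average at most $L\delta/\epsilon$, because $\mathsf m(k,\cdot)$ is bounded and nonincreasing. The total error is $O(1/\epsilon)$. Divide by $d$, and let $d\to\infty$ and then $\epsilon\to0$. Since $N_y\delta\to\gamma_*$, this gives

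$$\liminf_{d\to\infty}\frac{\mathsf h(N_y,0)}d\ge\mathsf h_*(0),\qquad \mathsf h_*(t)=\frac12\sum_j\pi_j\log\frac{2\pi e}{\lambda_j+t+\gamma}-\alpha\mathcal I(v)+\frac{\gamma v}2 ,$$

where $v=v_*(t)$ and $\gamma=\gamma(v_*(t))$.

At these values the partial derivatives of this expression in $v$ and $\gamma$ vanish. Hence $\mathsf h_*'(t)=-v_*(t)/2$. As $t\to\infty$ we have $v\to0$ and $\gamma v\to0$, and the fixed-point equation then gives $\gamma/t\to0$. So the difference between $\mathsf h_*(t)$ and the limiting prior entropy per coordinate tends to zero.

The prior entropy bounds $\mathsf h(N_y,t)$ from above. By (C.2),

$$\liminf_{d\to\infty}\int_0^t\mathsf m(N_y,s)\,ds\ge\int_0^tv_*(s)\,ds-o_{t\to\infty}(1).$$

Use (C.1) and the reverse Fatou lemma on $[\epsilon,t]$, and let $t\to\infty$. By monotonicity of $\mathsf m$,

$$\epsilon\liminf_{d\to\infty}\mathsf m(N_y,0)\ge\int_0^\epsilon v_*(s)\,ds .$$

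Letting $\epsilon\to0$ shows that $\mathsf m(N_y,0)\to v_*$. The same proof gives $\mathsf m(N_y,t)\to v_*(t)$ for every $t\ge0$.

Let $\bar m_n$ be the projected iterate. By orthogonality of conditional expectation,

$$d^{-1}\mathbb E|\bar m_n-m_{\rm post}|^2=d^{-1}\mathbb E|\bar m_n-\theta^\dagger|^2-\mathsf m(N_y,0)\to|x_n|^2-v_* .$$

The right side tends to zero as $n\to\infty$. We may thus approximate $m_{\rm post}$ by a late iterate and apply Proposition A.5. This gives, in probability,

$$\frac{|m_n-m_{\rm post}|^2}d\to|x_n-x_*|^2,\qquad \frac{|\Pi_j(\theta^\dagger-m_{\rm post})|^2}d\to\frac{\pi_j}{\lambda_j+\gamma_*}. \tag{C.4}$$

The second sequence is uniformly integrable, so its conditional expectation converges as well. Together with (B.5), this proves part 1.

### C.2. The Marginals

Given $(y,\mathcal G)$, use the best affine estimator based on an additional observation of $\sqrt t\,\theta^\dagger$ in standard Gaussian noise. This shows that

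$$\mathsf m(N_y,0)-\mathsf m(N_y,t)\ge\frac1d\,\mathbb E\operatorname{tr}\big[tC_{\rm post}^2(I+tC_{\rm post})^{-1}\big]\ge\frac{\mathbb E\|C_{\rm post}\|-1/t}d .$$

Let $d\to\infty$ and then $t\to0$. By continuity of $v_*(t)$, we obtain $\mathbb E\|C_{\rm post}\|=o(d)$.

Let $\delta^1,\delta^2$ be independent centered posterior draws. Each has the same unconditional law as $\theta^\dagger-m_{\rm post}$, so (C.4) gives its group norms. In addition,

$$\mathbb E\big[\langle\delta^1,\Pi_j\delta^2\rangle^2\mid y,\mathcal G\big]\le\|C_{\rm post}\|\operatorname{tr}C_{\rm post}=o(d^2).$$

The joint law of the problem and the algorithm is invariant under rotations within each group. We may therefore apply an independent uniformly random rotation of this kind. By passing to subsequences, assume that the number of coordinates of $I$ in each group is constant.

A fixed number of coordinates of a uniformly random orthonormal pair, suitably scaled, converge to independent standard normals. Hence $(\delta^1_I,\delta^2_I)$ converges in law to two independent copies of $\mathcal N(0,Q^I)$. Here $Q^I$ is the restriction of $(\Lambda+\gamma_*\mathrm{Id})^{-1}$ to these coordinates.

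For a bounded continuous $f$, this determines the limits of the first two moments of $\mathbb E[f(\delta_I^1)\mid y,\mathcal G]$, and its variance tends to zero. So the centered posterior marginal converges weakly in probability to $\mathcal N(0,Q^I)$. The convergence also holds in $W_2$, because $\mathbb E(\delta_i^1)^4\le16\,\mathbb E(\theta_i^\dagger)^4\le L$.

Since $\|C_n\|\le L$, the same rotation argument and Proposition A.5 show that $C_n^I$ converges to the diagonal matrix with entries $(\lambda_j+g_n)^{-1}$. The rotation also gives

$$\mathbb E\big[1\wedge|(m_n-m_{\rm post})_I|^2\big]\le\mathbb E\big[1\wedge Lk\,|m_n-m_{\rm post}|^2/d\big].$$

Part 2 now follows from (B.5), (C.4) and the triangle inequality for $W_2$.

### C.3. Singularity

Under the posterior, $|y-\mathcal G(\theta)|^2/N_y$ has the same unconditional law as $|\eta|^2/N_y$. It therefore tends to $\sigma^2$.

For $\theta\sim\mathcal N(m_n,C_n)$, formula (A.2) shows that the same statistic equals

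$$|\eta_1-\mathcal F(x_n,v_n)|^2+d^{-1}\operatorname{tr}\big(C_n\,\partial\mathcal F_d^T\partial\mathcal F_d\big)+\rho(v_n)+o(1).$$

The cross terms vanish because $\xi_0$ and $Z$ are fresh centered Gaussian vectors.

We evaluate these terms as $d\to\infty$ and then $n\to\infty$. The first tends to $w^2/V$ by Lemma B.1. By (B.5) and Lemmas A.1 and A.2,

$$\big\|C_n^{-1}-\Lambda-(\alpha/w)\,\partial\mathcal F_d^T\partial\mathcal F_d\big\|\to0 .$$

The second term therefore tends to

$$\frac w\alpha\Big(1-\sum_j\frac{\pi_j\lambda_j}{\lambda_j+\gamma_*}\Big)=\frac{w\gamma_*v_*}\alpha=\frac{wv_*b}V .$$

The total is $w+\rho=\sigma^2+2\rho(v_*)$.

If $D$ is not linear, it is strictly concave, and so $\rho(v_*)>0$. Consider the set $\{\theta:|y-\mathcal G(\theta)|^2/N_y\le\sigma^2+\rho(v_*)\}$. For large fixed $n$, its posterior mass tends to one, while its mass under $\mathcal N(m_n,C_n)$ tends to zero. This proves part 3. ∎
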